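# Learning the Layout: Universally Truthful Approximation Schemes for Position Auctions with Ads of Different Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

When ads have different sizes, the positions of a position auction are not given in advance, because every ad pushes down the ads below it. We study auctions that choose the layout of the page together with the assignment. A slot has a size and an offset, both measured in a fixed number of resources, such as rank and height. Each advertiser wants one slot. Her private valuation is arbitrary, except that she weakly prefers larger slots and smaller offsets. The platform may leave blank space.

For every fixed $\varepsilon>0$, we give a universally truthful mechanism whose expected welfare is at least a $1-\varepsilon$ fraction of the optimum. Its running time is polynomial in the number of advertisers and the page dimensions. It also handles a fixed number of public capacity constraints written in binary. The mechanism uses a small sample of advertisers to produce polynomially many layouts, and runs VCG over these layouts for the others. We show that a polynomial list of layouts chosen without looking at bids cannot guarantee any constant fraction of the optimum. Finally, for a single resource and one public size per advertiser, we obtain the same guarantee in time polynomial in the number of advertisers and the logarithm of the page length.

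## 1 Introduction

In the position auctions of Varian [22] and Edelman, Ostrovsky and Schwarz [13], a page consists of a fixed list of slots. Welfare maximization is then a matching problem, and the VCG mechanism solves it truthfully and efficiently. Modern ads come in many sizes, so the platform must also decide how to divide the page.

Batziou, Birmpas, Chionas and Krysta [5] model this by adding a capacity constraint to the position auction. For single-parameter advertisers with public sizes and common click-through rates (CTRs), they give a universally truthful 4-approximation. They ask whether truthful approximation schemes exist, and whether CTRs may depend on the ad.

In their model, sizes affect only feasibility. On a page, they also affect value. The second ad may be fully visible below a line of text and out of sight below a video. An advertiser may care about her rank, her distance from the top, and the amount of data loaded before her ad. She may also have several formats, each worth a different amount in each place. The platform need not know any of these preferences. This leads to the question we study.

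> *Can an efficient truthful mechanism choose a nearly optimal page when the advertisers' preferences over the size and the location of a slot are entirely private?*

We show that it can, if the number of resources is fixed, the page dimensions are polynomially bounded, and everyone weakly prefers larger and higher slots. Truthfulness holds for every outcome of the mechanism's coins.

### 1.1 Contributions

Throughout, an advertiser receives at most one slot, and the platform may leave slots empty or leave gaps between them.

- In Section 3, we identify the obstacles. Running VCG over a polynomial list of layouts chosen in advance loses a factor of $\Omega(\log\log W)$ on a page of length $W$. Known reductions show that, unless $\mathrm{NP}=\mathrm{RP}$, there is no fully polynomial approximation scheme, and no approximation scheme at all without the preference for higher slots.

- In Section 4, we show that a polynomial list suffices if it may depend on a small random sample of the advertisers (Theorem 1). This is a worst-case statement, with no prior and no large-market assumption. One advertiser may take most of the page or hold most of the value.

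- In Section 5.1, we prove our main result (Theorem 2). It is a universally truthful $(1-\varepsilon)$-approximation for arbitrary private monotone valuations, with fixed numbers of resources and of public capacity constraints. The running time is polynomial in the page dimensions and in the bit length of the capacity constraints. For bids given as tables, it is a polynomial-time approximation scheme (PTAS). A special case improves the factor 4 of [5] to $1+\varepsilon$, even when every advertiser has her own private non-increasing sequence of values for the positions.

- In Section 5.2, we treat pages whose length is written in binary (Theorem 3). For one resource, one public size per advertiser and no further constraints, we give a universally truthful PTAS for arbitrary private non-increasing value curves.

The proof separates a layout into two parts. Its coarse structure can be described with logarithmically many bits, so we enumerate it. Its fine structure, namely the number of small slots of each shape in each region, is too large to enumerate, so we learn it from the sample. A region may receive only a constant number of sampled advertisers, which makes overfitting a concern. We avoid it by running an *online* algorithm on the sample and copying the slots that it uses.

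### 1.2 Related work

**Sponsored search with rich ads.** The closest work is [5]. Besides the mechanism above, it gives a non-truthful 6-approximation for arbitrary values of advertiser-position pairs. Cavallo et al. [7] use local search to select and order ads with several formats. Aggarwal et al. [1] give a truthful 3-approximation for formats that compete for space but not for positions. Liu et al. [20] give a truthful-in-expectation 2-approximation for a different externality, in which earlier ads absorb clicks.

**Truthful packing.** Dobzinski and Nisan [10] give a truthful PTAS for multi-unit auctions with explicit bids, and we use their rounding for our capacity constraints. Krysta, Telelis and Ventre [19] treat a constant number of goods, and Vöcking [23] gives a universally truthful scheme for general multi-unit valuations. In these models a bidder cares about how much she receives, but not about where it lies. The schemes of Grandoni et al. [17] for budgeted matching may violate the budget. The reduction of Dughmi and Roughgarden [12] gives truthfulness in expectation and requires a fully polynomial scheme.

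**Incremental knapsack.** The optimization problem of Section 5.2 is the sequencing form of the generalized incremental knapsack problem. Faenza, Segev and Zhang [14] give a $(1/2-\varepsilon)$-approximation and a quasi-polynomial scheme for it. Aouad and Segev [3] give a PTAS for profits of product form. Neither work considers incentives. Our separation of sizes into well-spaced groups with few crossings follows the approach of [14].

**Sampling and online packing.** Setting a mechanism's parameters from a sample of bidders is a standard idea [4, 11, 15], most often used to set prices. We use the online packing algorithm of Kesselheim et al. [18] as a black box. They also give a truthful version, which needs every request to be small. Lemma 3 is an online-to-batch argument in the spirit of [8]. We also use list scheduling [16], color coding [2], and enumeration of short descriptions as in Chekuri and Khanna [9].

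## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of advertisers and a page with dimensions $W\in\mathbb Z_{>0}^d$. Its $d$ coordinates are called *resources*. Let $U=\max\{2,W_1,\dots,W_d\}$. Inequalities and floors of vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, and logarithms are to base 2.

**Definition 1 (Layouts and allocations).** A *slot* is a pair $(z,y)$ of vectors in $\mathbb Z_{\ge0}^d$ with $y+z\le W$. We call $z$ its *size* and $y$ its *offset*. A *layout* is a sequence of slots $(z_1,y_1),(z_2,y_2),\dots$ with $y_j+z_j\le y_{j+1}$. An *allocation* is a layout together with a matching between advertisers and its slots.

**Definition 2 (Monotone valuations).** Advertiser $i$ has a private value $v_i(z,y)\ge0$ for each slot, with $v_i(0,y)=0$. For any two slots,
$$z\le z'\ \text{ and }\ y\ge y'\quad\Longrightarrow\quad v_i(z,y)\le v_i(z',y').$$
An unmatched advertiser has value zero.

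We also allow $d'$ *capacity constraints*. Constraint $r$ has public non-negative integer costs $\rho_{ir}$ and a budget $B_r$, all written in binary. The total cost of the matched advertisers must be at most $B_r$. The *welfare* of an allocation is the total value of the advertisers, and $\mathrm{OPT}$ is the maximum feasible welfare.

The position auctions of [5] are the case $d=d'=1$ in which $W$ is the number of positions. There, $v_i(z,y)$ for $z\ge1$ is the value per click times the CTR of position $y+1$. A second resource can measure height. Several formats are expressed by letting $v_i(z,y)$ be the value of the best format that fits in the slot, so the sizes of the formats may be private too.

We access valuations by value queries, and all running times are also polynomial in the bit length of the answers. Utilities are quasilinear. Hidden constants may depend on $d$, $d'$ and the accuracy.

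**Definition 3 (Universal truthfulness).** A randomized mechanism is *universally truthful* if, for every outcome of its coins, reporting the true valuation is a dominant strategy for every advertiser.

We use two known facts.

**Fact 1 (VCG over a range).** Fix a finite set of allocations that does not depend on the reports of a group of advertisers. Choose from it an allocation that maximizes their reported welfare. Charge each of them the maximum reported welfare of the others over the set, minus the reported welfare of the others in the chosen allocation. This is truthful and individually rational for the group, and payments are non-negative.

In *online packing*, a known number of requests arrive in uniformly random order, and the resource capacities are known. Each request has finitely many options, each with a non-negative profit and a non-negative consumption of each resource. On arrival, a request is irrevocably given at most one option. Capacities must never be exceeded.

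**Fact 2 (Kesselheim, Radke, Tönnis and Vöcking [18]).** For all positive integers $d$ and $h$ there is a constant $C(d,h)$ with the following property. Suppose that every option consumes at most $d$ resources, and at most a $1/C(d,h)$ fraction of the capacity of each. Then a randomized polynomial-time online algorithm obtains expected profit at least $1-1/h$ times the offline optimum.

It is important for us that $C(d,h)$ does not depend on the total number of resources.

## 3 Warm Up: Limitations of Fixed Layouts

For a given layout, the best allocation is a maximum-weight matching. It is therefore natural to prepare a polynomial list of layouts and apply Fact 1. This fails even with one resource and public sizes.

**Proposition 1.** Let $d=1$ and $d'=0$, and fix a constant $C$. Suppose that a list of at most $(nW)^C$ layouts is chosen, possibly at random, knowing the size of each advertiser's ad but nothing else about her valuation. For arbitrarily large $W$, there is an instance on which the best allocation using a listed layout has expected welfare $O(\mathrm{OPT}/\log\log W)$.

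*Proof.* Let $k\ge2$, $W=4^k$ and $D_t=2^{k+t}$ for $t=1,\dots,k$. There are $W$ advertisers of each size $2^c$, for $c=1,\dots,k$.

Draw $c_1,\dots,c_k$ independently and uniformly from $\{1,\dots,k\}$, and form disjoint batches as follows. Batch $t$ consists of $D_t/2^{c_t+1}$ advertisers of size $2^{c_t}$. Each has value $2^{c_t+1}/D_t$ for a slot with $z\ge2^{c_t}$ and $y+2^{c_t}\le D_t$. All other values are zero. Batch $t$ has total size $D_t/2$ and total value 1, so placing the batches in order gives $\mathrm{OPT}=k$.

Fix a layout. Let $x_{tc}\in[0,1]$ be the largest value that it can give to batch $t$ when $c_t=c$. A slot with $\ell$ units inside $[0,D_t]$ contributes at most $\sum_{c:2^c\le\ell}2^{c+1}/D_t\le4\ell/D_t$ to $\sum_cx_{tc}$. Hence $\sum_cx_{tc}\le4$. Since $k^x\le1+kx$ on $[0,1]$, independence gives
$$\mathbb E\big[k^{\sum_tx_{tc_t}}\big]\le5^k.$$
By Jensen's inequality, the best of $Q$ layouts has expected welfare at most $\log(Q\cdot5^k)/\log k$. For $Q\le(nW)^C=2^{O(k)}$ this is $O(k/\log k)$. Averaging over the list and then fixing the worst $c_1,\dots,c_k$ proves the claim. ∎

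The next proposition records two limits that hold even without incentives. Both come from known reductions.

**Proposition 2.** Let $d=1$ and $d'=0$, and assume $\mathrm{NP}\ne\mathrm{RP}$.

(a) No algorithm obtains expected welfare $(1-\varepsilon)\mathrm{OPT}$ in time polynomial in $n$, $W$ and $1/\varepsilon$.

(b) If valuations need not be monotone in the offset, then for some fixed $\varepsilon>0$ no algorithm does so in time polynomial in $n$ and $W$.

*Proof.* Part (a) is the reduction from 3-Partition for incremental subset sum [6]. Take integers $a_1,\dots,a_{3q}\in(B/4,B/2)$, written in unary, with sum $W=qB$. For $z\ge a_i$, let $v_i(z,y)=a_i\cdot|\{t\le q:y+a_i\le tB\}|$, and let all other values be zero. The welfare is the sum, over $t$, of the total size of the ads that end by $tB$. It is a polynomially bounded integer, and it can reach $Bq(q+1)/2$ exactly when a 3-partition exists.

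For (b), let $v_i(z,y)=1$ if job $i$ has an interval of length at most $z$ that starts at $y$, and $0$ otherwise. This is job interval selection, which is APX-hard [21]. Its endpoints can be taken to be polynomially bounded. ∎

## 4 A Short List of Layouts from a Sample

In this section there are no capacity constraints. Fix an integer $h\ge d+5$. By adding advertisers of value zero, assume that $h$ divides $n$. The *sample* $T$ consists of the first $n/h$ advertisers in a uniformly random order.

**Theorem 1.** Algorithm 1 below reads only the valuations of $T$, runs in time $(nU)^{O(1)}$, and outputs a list of layouts. For every profile of monotone valuations, the best allocation of the advertisers in $N\setminus T$ to a listed layout has expected welfare at least
$$\Big(1-\frac{d+5}{h}\Big)\mathrm{OPT}.$$

**Roadmap.** We first cut the page into $O(\log U)$ cells, whose dimensions together need only $O(\log U)$ bits. A valuation may drop to zero when an offset grows by one unit, so no ad that we keep may move down. We then describe how the sample is used to divide the cells into slots, and finally bound the welfare.

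### 4.1 Skeletons

**Definition 4 (Skeleton).** A *skeleton* is a sequence of *cells* with capacities $c_1,c_2,\ldots\in\mathbb Z_{\ge0}^d$. Odd cells are *bins* and even cells are *singles*. Put
$$\hat c_t=\big\lfloor(1+\tfrac1{10h})c_t\big\rfloor\ \text{ for a bin},\qquad \hat c_t=c_t\ \text{ for a single},\qquad Y_t=\sum_{t'<t}\hat c_{t'}.$$
We require $\sum_t\hat c_t\le W$.

Cell $t$ occupies the part of the page between $Y_t$ and $Y_{t+1}$. A single will become one slot, and a bin will be divided into many. Let
$$L=8d(2h+1)(\lfloor\log U\rfloor+2)+1.$$

**Lemma 1.** In time $U^{O(1)}$ one can list a family of skeletons, each with at most $2L$ cells, with the following property. Consider any allocation in which each matched advertiser $i$ has a slot $(s_i,y_i)$ of value $w_i>0$. Some listed skeleton admits an assignment of a subset of these advertisers to its cells such that:

1. the assigned advertisers hold at least a $1-d/h$ fraction of $\sum_iw_i$;
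2. the sizes $s_i$ assigned to cell $t$ sum to at most $c_t$, and each single receives at most one advertiser;
3. $Y_t\le y_i$ if $i$ is assigned to single $t$, and $Y_{t+1}\le y_i$ if $i$ is assigned to bin $t$.

*Proof.* Number the matched advertisers in page order, and let $S(p)=s_1+\dots+s_p$. Then $y_i\ge S(i-1)$.

**Creating slack.** For each resource $r$ separately, distribute the ads in order among $h$ piles, always choosing a pile of least total size in resource $r$. Let $\lambda_r(p)$ be the size of the lightest pile after $p$ ads. It is non-decreasing in $p$.

For each $r$, discard the ads in the pile of least total value. This gives property 1. Moreover, the discarded ads among the first $p$ have total size at least $\lambda(p)$.

We need one inequality about the piles. Partition all the ads, including the discarded ones, into consecutive and possibly empty segments $I$. Let $p(I)$ be the number of ads before $I$, and $s_r(I)$ the size of $I$ in resource $r$. For every integer $e\ge0$,
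$$\sum_{I:\ \lambda_r(p(I))<2^e}\min\{s_r(I),2^e\}\le(2h+1)2^e.\tag{1}$$
Indeed, consider the ads that were added to a pile of current size below $2^e$. On each pile, their values $\min\{s_{ir},2^e\}$ sum to at most $2\cdot2^e$. Every segment in (1) except the last consists of such ads, and the last contributes at most $2^e$.

**Cutting the page.** Suppose that the first $p$ ads have been cut off and some ads remain. The next bin is the longest run of following ads whose total size is at most $\lambda(p)/4$. It may be empty. The next single consists of the ad after this run, if there is one.

Every such pair $I$ of a bin and a single, except possibly the last, has $s_r(I)>\lambda_r(p(I))/4$ for some $r$. Let $e\ge0$ be least with $\lambda_r(p(I))<2^e$. Then $\min\{s_r(I),2^e\}\ge2^e/8$, where for $e=0$ we use that sizes are integers. By (1), each choice of $(r,e)$ accounts for at most $8(2h+1)$ pairs. Hence there are at most $L$ pairs.

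Assign every ad that was not discarded to its cell. For cell $t$, let $a_t$ be the total size assigned to it, let $p_t$ be the number of ads before it (including discarded ones), and let $\mu_t=\lambda(p_t)$. Then
$$\sum_{t'<t}a_{t'}\le S(p_t)-\mu_t,\qquad\text{and}\qquad a_t\le\mu_t/4\ \text{ if $t$ is a bin}.\tag{2}$$

**Rounding the capacities.** Fix a resource and omit its index. Let $e_t\ge0$ be least with $\mu_t<2^{e_t}$. Thus $2^{e_t}\le2\mu_t$ unless $\mu_t=0$. Let $M_e$ be the number of cells with $e_t=e$. For the values of $e$ that occur, put
$$u_e=\Big\lceil\frac{2^e}{32M_e}\Big\rceil,\qquad q_t=\lceil a_t/u_{e_t}\rceil,\qquad c_t=q_tu_{e_t}.$$
Property 2 holds. A cell with $e_t=e$ is rounded up by at most $u_e-1\le2^e/(32M_e)$, and not at all if $e=0$. Therefore
$$\sum_{t'\le t}(c_{t'}-a_{t'})\le\sum_{e=1}^{e_t}\frac{2^e}{32}\le\frac{\mu_t}8.$$

Every bin $t'\le t$ has $a_{t'}\le\mu_t/4<2^{e_t}$. By (1), these bins have total assigned size at most $(4h+2)\mu_t$; when $\mu_t=0$, this total is zero. Their capacities thus sum to at most $(4h+3)\mu_t\le5h\mu_t$. It follows that
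$$\sum_{t'\le t}(\hat c_{t'}-a_{t'})\le\frac{\mu_t}8+\frac{5h\mu_t}{10h}=\frac58\mu_t.$$
Together with (2), this gives
$$Y_t\le S(p_t)-\tfrac38\mu_t\qquad\text{and}\qquad Y_{t+1}\le S(p_t)-\tfrac38\mu_t+a_t.$$
The first bound proves property 3 for singles. The second proves it for bins, since there $a_t\le\mu_t/4$. Applied to the last cell, the second bound also gives $\sum_t\hat c_t\le W$.

**Counting the skeletons.** In each resource, the capacities are determined by the sequences $(e_t)$ and $(q_t)$. The first is non-decreasing and bounded by $\log U+1$. Writing its differences in unary takes $O(\log U)$ bits. The second has a self-delimiting encoding of length at most $\sum_t(1+2\log(1+q_t))$.

With $x_t=a_t/2^{e_t}$, we have
$$1+q_t\le2+32M_{e_t}x_t\le\big(2+32M_{e_t}\min\{x_t,1\}\big)\cdot\max\{x_t,1\}.$$
By (1), $\sum_{t:e_t=e}\min\{x_t,1\}\le2h+1$ for every $e$. By concavity, the logarithms of the first factors therefore sum to at most $2L\log(2+32(2h+1))$.

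Next, $\log\max\{x_t,1\}$ is at most the number of integers $e\ge e_t$ with $2^e\le a_t$. By (1), each $e$ is counted for at most $2h+1$ cells. The logarithms of the second factors therefore sum to at most $(2h+1)(\log U+1)$.

The whole skeleton thus has a description of $O(\log U)$ bits. We decode all strings up to this length, and keep the results that are skeletons with at most $2L$ cells. ∎

### 4.2 Dividing the bins into slots

Let $\beta=1/(30h)$ and $g=60dh$. Choose a constant $\gamma=2^{-\ell_0}$, with $\ell_0$ a positive integer, so small that
$$2h^2(g+1)^d\gamma\le\beta,\qquad\gamma\le\frac{\beta^2}{8dh^2},\qquad\gamma\le\frac{\beta}{h\,C(d,h)}.\tag{3}$$

For an integer $0\le\ell\le\log U$, a *shape of level $\ell$* is a vector $\kappa\in\frac{2^{-\ell}}g\{0,\dots,g\}^d$. We regard shapes of different levels as distinct. A shape is *coarse* if $\ell<\ell_0$ and *fine* otherwise. There are $O(1)$ coarse shapes, and every fine shape is at most $\gamma\mathbf 1$. A slot of shape $\kappa$ in bin $t$ has size
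$$z_{t\kappa}=(\lfloor\kappa_rc_{tr}\rfloor)_{r\le d}.$$

**Algorithm 1.** Let $Z=L(1+d/\gamma)$. Give every advertiser an independent uniform *color* in $\{1,\dots,hZ\}$. A *guess* consists of:

- a skeleton from Lemma 1;
- for every bin $t$, a multiset $\Gamma_t$ of at most $d/\gamma$ coarse shapes whose sum is at most $(1+\beta)\mathbf 1$;
- a set $X$ of colors.

For each guess, produce one layout as follows.

1. For every bin $t$, put $b_t=(1+2\beta)\mathbf 1-\sum_{\kappa\in\Gamma_t}\kappa$.
2. Form an online packing instance with $d$ resources for each bin $t$, whose capacities are $b_t/h$. The requests are the advertisers of $T$, in their random order. There is an option $(t,\kappa)$ for each bin $t$ and fine shape $\kappa$, which consumes $\kappa$ from the resources of bin $t$. Its profit for advertiser $i$ is zero if her color is in $X$, and is $v_i(z_{t\kappa},Y_{t+1}-z_{t\kappa})$ otherwise.
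3. Run the algorithm of Fact 2. Let $\nu_{t\kappa}$ be the number of requests that receive option $(t,\kappa)$.
4. Turn each single $t$ into the slot $(c_t,Y_t)$. In each bin $t$, create one slot for each member of $\Gamma_t$, and $h\nu_{t\kappa}+h^2$ slots of each fine shape $\kappa$. Place these slots consecutively, starting at $Y_t$.

**Output:** the list of these layouts.

**Lemma 2.** Algorithm 1 outputs $U^{O(1)}$ valid layouts in time $(nU)^{O(1)}$. A slot of fine shape $\kappa$ in bin $t$ is worth at least the profit of option $(t,\kappa)$ to every advertiser.

*Proof.* The online algorithm respects its capacities, so $\sum_\kappa h\nu_{t\kappa}\kappa\le b_t$. The fine shapes sum to at most $2(g+1)^d\gamma\mathbf 1$. By (3), the shapes of all the slots in bin $t$ sum to at most $(1+3\beta)\mathbf 1=(1+\frac1{10h})\mathbf 1$. Their sizes are integer vectors, so they sum to at most $\hat c_t$. Hence the layout is valid.

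A slot of shape $\kappa$ in bin $t$ has offset at most $Y_{t+1}-z_{t\kappa}$, which gives the second claim by monotonicity. Finally, there are $U^{O(1)}\cdot2^{O(L)}\cdot2^{hZ}=U^{O(1)}$ guesses, and each takes polynomial time. ∎

### 4.3 Approximation guarantees

The next lemma shows that the slots used by *any* online algorithm on the sample, once scaled up, are about as useful to the other advertisers. It needs only $h^2$ spare slots per option, regardless of the number of options and the spread of the profits.

**Lemma 3.** Let each advertiser $i$ have a profit $\pi_{io}\ge0$ for each option $o$ in a finite set. An online algorithm sees the advertisers of $T$ in their random order, and irrevocably gives each at most one option. Let $\mathrm{ALG}$ be its profit, and let $\nu_o$ be the number of times it uses $o$.

Let $V$ be the maximum profit of an assignment that gives each advertiser in $N\setminus T$ at most one option and uses each $o$ at most $h\nu_o+h^2$ times. Then
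$$\mathbb E[V]\ge(h-2)\,\mathbb E[\mathrm{ALG}].$$

*Proof.* Fix the coins of the algorithm and let $m=n/h$. For a step $\tau\le m$ and an advertiser $i$ not seen before that step, let $o_\tau(i)$ be the option, if any, that $i$ would receive if she arrived at step $\tau$. The function $o_\tau$ is determined by the first $\tau-1$ arrivals. For $i\notin T$, put
$$x_{io}=\frac1m\,\big|\{\tau\le m:o_\tau(i)=o\}\big|,$$
and put $x_{io}=0$ for $i\in T$. Then $\sum_ox_{io}\le1$.

Fix an option $o$ and a set $J\subseteq N$, and write $x_o(J)=\sum_{i\in J}x_{io}$. Let $D_\tau$ be the set of $i\in J$ not seen before step $\tau$ with $o_\tau(i)=o$. Define
$$p_\tau=\frac{|D_\tau|}{n-\tau+1},\qquad P=\sum_{\tau\le m}p_\tau,$$
and let $R$ be the number of members of $J$ that actually receive $o$.

Given the past, step $\tau$ adds one to $R$ with probability $p_\tau$. Thus $\mathbb E[R]=\mathbb E[P]$. Since martingale differences are uncorrelated,
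$$\mathbb E[(P-R)^2]=\sum_\tau\mathbb E[p_\tau(1-p_\tau)]\le\mathbb E[R].$$

We have $x_o(J)=\frac1m\sum_\tau|D_\tau\setminus T|$. Given the past, each member of $D_\tau$ stays outside $T$ with probability $(n-m)/(n-\tau+1)$. Therefore
$$\mathbb E[x_o(J)]=(h-1)\,\mathbb E[R],\qquad\text{and always}\qquad x_o(J)\le hP.$$
Write $a_+=\max\{a,0\}$. Using $\nu_o\ge R$ and the inequality $(a-h^2)_+\le a^2/(4h^2)$, we get
$$\big(x_o(J)-h\nu_o-h^2\big)_+\le\big(h(P-R)-h^2\big)_+\le\tfrac14(P-R)^2.$$
Combining the last three displays,
$$\mathbb E\big[\min\{x_o(J),\,h\nu_o+h^2\}\big]\ge(h-2)\,\mathbb E[R].\tag{4}$$

Now, for each option $o$, decrease the numbers $x_{io}$, starting from the lowest profits, until their sum is at most $h\nu_o+h^2$. With $J_\theta=\{i:\pi_{io}>\theta\}$, the profit that remains at $o$ is
$$\int_0^\infty\min\{x_o(J_\theta),\,h\nu_o+h^2\}\,d\theta.$$
The sets $J_\theta$ are not random, so (4) applies to each of them. The integral of the corresponding counts $R$ is the algorithm's profit from option $o$.

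Summing over $o$, we obtain a feasible fractional assignment of expected profit at least $(h-2)\mathbb E[\mathrm{ALG}]$. The capacities are integers, so by the integrality of bipartite matching, $V$ is at least its profit. ∎

*Proof of Theorem 1.* The running time follows from Lemma 2. Apply Lemma 1 to an optimal allocation, ignoring advertisers of value zero. We write $w(\cdot)$ for sums of the values $w_i$.

**The correct guess.** For an advertiser $i$ assigned to bin $t$, let $\sigma_{ir}=s_{ir}/c_{tr}$, where $0/0=0$. Then $1/U\le\|\sigma_i\|_\infty\le1$. Choose $\ell$ with $2^{-\ell-1}<\|\sigma_i\|_\infty\le2^{-\ell}$, and round $\sigma_i$ up to a shape $\kappa_i$ of level $\ell$. Then $z_{t\kappa_i}\ge s_i$.

The rounding adds at most $2\|\sigma_i\|_\infty/g$ to each coordinate. Within a bin we have $\sum_i\|\sigma_i\|_\infty\le d$, so the shapes in the bin sum to at most $(1+2d/g)\mathbf 1=(1+\beta)\mathbf 1$. At most $d/\gamma$ of them are coarse, since a coarse shape has $\|\sigma_i\|_\infty>\gamma$. Let $\Gamma_t$ be the multiset of these coarse shapes.

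Let $K$ be the set of advertisers who are assigned to a single or have a coarse shape. Then $|K|\le Z$. Let $F$ be the set of the other assigned advertisers. Let $X$ be the set of colors of $K$, and let $F'$ consist of the members of $F$ whose color is not in $X$. Then
$$\mathbb E[w(F')]\ge(1-1/h)\,w(F).$$
Condition on the colors. The guess just described is now fixed, and the random order is still uniform.

**The value of the sample.** For $i\in F'$ in bin $t$, option $(t,\kappa_i)$ has profit at least $w_i$, by Lemma 1 and monotonicity. The shapes of the members of $F'$ in bin $t$ sum to at most $b_t-\beta\mathbf 1\le2\cdot\mathbf 1$.

Fix such an $i$ and condition on $i\in T$. Every other advertiser is sampled with probability at most $1/h$, and these events have non-positive pairwise covariances. Consider the sum of the shapes of the sampled members of $F'$ in bin $t$. Its coordinate $r$ has variance at most $2\gamma/h$, and its mean is at most
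$$\gamma+\frac{b_{tr}-\beta}h\le\frac{b_{tr}}h-\frac\beta{2h}.$$
By Chebyshev's inequality and (3), some coordinate exceeds its capacity with probability at most $8dh\gamma/\beta^2\le1/h$.

Give every sampled member of $F'$ her option, unless her bin overflows. This shows that the offline optimum of the packing instance has expectation at least $\frac1h(1-\frac1h)w(F')$. All capacities are at least $\beta/h$, so (3) allows us to apply Fact 2 conditionally on the set $T$. Hence
$$\mathbb E[\mathrm{ALG}]\ge\tfrac1h\big(1-\tfrac1h\big)^2w(F').$$

**The value of the layout.** By Lemmas 2 and 3, the unsampled advertisers can be matched to the slots of fine shape with expected welfare at least $(1-\frac2h)(1-\frac1h)^2w(F')$. We may assume that this matching uses only options of positive profit, so it contains no member of $K$.

Each unsampled $i\in K$ can therefore take her single, or her own slot from $\Gamma_t$. By Lemma 1, this slot is worth at least $w_i$ to her. Averaging over the colors, the expected welfare is at least
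$$\big(1-\tfrac1h\big)w(K)+\big(1-\tfrac2h\big)\big(1-\tfrac1h\big)^3w(F)\ \ge\ \big(1-\tfrac5h\big)\big(1-\tfrac dh\big)\mathrm{OPT}.$$
This is at least $(1-\frac{d+5}h)\mathrm{OPT}$. ∎

## 5 From Layouts to Truthful Mechanisms

The list of layouts depends only on the reports of the sample. If sampled advertisers receive nothing, then nobody who can influence the list can benefit from doing so.

### 5.1 A universally truthful approximation scheme

We first convert each capacity constraint into a resource with a small dimension, following [10]. Let $M=n(n+1)$.

An *exemption* $H$ specifies, for each constraint $r$, a set $H_r$ of fewer than $h$ advertisers such that $B'_r=B_r-\sum_{i\in H_r}\rho_{ir}\ge0$. Define the rounded costs
$$\rho^H_{ir}=\begin{cases}0&\text{if }i\in H_r\text{ or }\rho_{ir}=0,\\ \lceil M\rho_{ir}/B'_r\rceil&\text{otherwise,}\end{cases}$$
where the second expression is infinite if $B'_r=0$.

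The *extended instance* for $H$ has no capacity constraints, and has $d'$ additional resources of dimension $M$. Advertiser $i$ is *eligible* for a slot if its size in each additional resource $r$ is at least $\rho^H_{ir}$. In that case she values it according to its original coordinates, and otherwise she values it at zero. These valuations are monotone.

**Mechanism 1.** Let $h=\lceil(d+2d'+5)/\varepsilon\rceil$.

1. Draw the ordered sample $T$. Its members receive nothing and pay nothing.
2. For each exemption $H$, run Algorithm 1 on the extended instance.
3. Among all resulting layouts, and all matchings of advertisers in $N\setminus T$ to slots for which they are eligible, choose one of maximum reported welfare.

**Output:** this allocation, restricted to the original resources, with the payments of Fact 1.

**Theorem 2.** Fix $d$, $d'$ and $\varepsilon\in(0,1)$. For private monotone valuations, Mechanism 1 is universally truthful and individually rational, and always outputs a feasible allocation. Its expected welfare is at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is polynomial in $n$, $U$ and the bit lengths of the values, costs and budgets.

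*Proof.* Fix all coins. A sampled advertiser has utility zero whatever she reports. The range in step 3 depends only on public data and the reports of $T$, so Fact 1 applies to $N\setminus T$.

There are $n^{O(1)}$ exemptions, each with $(nU)^{O(1)}$ layouts. The allocation and each payment require one maximum-weight matching per layout, which gives the running time.

In any allocation of the range, the rounded costs for constraint $r$ sum to at most $M$. The matched advertisers outside $H_r$ thus have true cost at most $B'_r$, and the allocation is feasible.

For the welfare, fix an optimal allocation. If it has fewer than $h$ winners, exempt all of them. Otherwise, for each $r$, consider the $h$ winners of highest cost. Discard the least valuable of them, and let $H_r$ consist of the other $h-1$. In total we lose at most $(d'/h)\mathrm{OPT}$.

Let $R$ be the total cost of the winners outside these $h$. The discarded winner costs at least $R/n$, so $R\le B'_r\,n/(n+1)$. The rounded costs of the remaining winners therefore sum to at most $Mn/(n+1)+n=M$. If $B'_r=0$, they are all zero.

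Hence the extended instance for this exemption has optimum at least $(1-d'/h)\mathrm{OPT}$. Theorem 1, applied with $d+d'$ resources, completes the proof. ∎

**Remark.** When $d'=0$, the sample can be avoided at the price of quasi-polynomial time. For each skeleton, list all ways to put at most $n$ slots of each shape into each bin, with shapes summing to at most $(1+\beta)\mathbf 1$ per bin. There are $(n+1)^{O(\log^2U)}$ such layouts. By Lemma 1 and the rounding in the proof of Theorem 1, VCG over them is a deterministic truthful $(1-d/h)$-approximation.

### 5.2 Pages of exponential length

Now let $d=1$ and $d'=0$, and let $W$ be written in binary. Advertiser $i$ has a public integer size $1\le s_i\le W$ and a private non-increasing curve $f_i\ge0$. Her value is $f_i(y)$ if $z\ge s_i$, and zero otherwise. We set $f_i(y)=0$ for $y>W-s_i$, and write $s(A)=\sum_{i\in A}s_i$.

**Theorem 3.** In this setting, for every fixed $\varepsilon\in(0,1)$, there is a universally truthful and individually rational mechanism with expected welfare at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is polynomial in $n$, $\log W$ and the bit length of the values.

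The plan is to split the page into stages, one for each group of comparable sizes. A few large ads may have to appear before their own group's stage. We give each of them a resource of its own, so that every stage becomes an instance of Theorem 1.

*Proof.* Let $k=\lceil3/\varepsilon\rceil$ and $h=k(k+5)$. Add advertisers of size 1 and value zero so that $h$ divides $n$. Draw one ordered sample $T$ of $n/h$ advertisers, who receive nothing and pay nothing.

**Groups and chains.** Let $\Lambda=10n$. For a *shift* $a\in\{0,\dots,k-1\}$, put
$$\Theta_j=\Lambda^{a+(j-1)k},\qquad\theta_1=1,\qquad\theta_{j+1}=\Lambda\Theta_j,\qquad G_j=\{i:\theta_j\le s_i<\Theta_j\}.$$
Here $j=1,\dots,J$, where $J$ is the least positive integer with $\theta_{J+1}>W$. Each advertiser lies outside all groups for exactly one shift.

A *chain* is a sequence $A_0=\emptyset,A_1,\dots,A_J$ with
$$A_j\subseteq\bigcup_{j'>j}G_{j'},\qquad|A_j|<k,\qquad A_{j-1}\setminus G_j\subseteq A_j.$$
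Put $E_j=A_j\setminus A_{j-1}$ and $N_j=(G_j\setminus A_{j-1})\cup E_j$. An advertiser who enters the chain stays in it until her own group is reached. Hence the sets $N_j$ partition $\bigcup_jG_j$. Stage $j$ serves only $N_j$, and everything defined for it below depends only on $(a,j,A_{j-1},A_j)$.

**One stage.** Let
$$o_j=s(A_{j-1})+\lfloor\theta_j/2\rfloor,\qquad u_j=\lceil\theta_j/(2n)\rceil.$$
Form an auxiliary page with a resource $0$ of dimension $n\lceil\Theta_j/u_j\rceil=n^{O(1)}$, and a resource of dimension 1 for each member of $E_j$. There are at most $k$ resources.

The auxiliary size $\hat s_i$ of $i\in G_j\setminus A_{j-1}$ is $\lceil s_i/u_j\rceil$ units of resource $0$. The auxiliary size of $i\in E_j$ is one unit of her own resource. An auxiliary offset $y$ stands for the real offset
$$\varphi(y)=o_j+u_jy_0+\sum_{i\in E_j}s_iy_i.$$
The map $\varphi$ is non-decreasing and satisfies $\varphi(y+\hat s_i)\ge\varphi(y)+s_i$. So ads placed in auxiliary slots in which they fit do not overlap on the real page.

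These ads start at or after $o_j$. They end by
$$o_j+2n\Theta_j+s(E_j)\le s(A_j)+4n\Theta_j,$$
where we used $u_j\le\theta_j\le\Theta_j$ and $s(A_{j-1})+s(E_j)\le s(A_j)+n\Theta_j$.

Each $i\in G_j\setminus A_{j-1}$ also has a *reserved place* at offset $s(A_j)+(4n+i-1)\Theta_j$. These places are disjoint, and they end by $s(A_j)+5n\Theta_j=o_{j+1}$. Thus different stages do not overlap.

Let $\bar f_i$ be the value of $i$ at her reserved place, with $\bar f_i=0$ for $i\in E_j$. The auxiliary valuation of $i\in N_j$ is $(f_i(\varphi(y))-\bar f_i)_+$ if $z\ge\hat s_i$. All other auxiliary values are zero. These valuations are monotone. Run Algorithm 1 on them with the sample $T$.

An *outcome* of the stage chooses a listed layout. It gives each member of $N_j\setminus T$ a distinct slot in which she fits, or her reserved place, or nothing. On the real page she occupies exactly $s_i$ units, and placements that end beyond $W$ are forbidden. The best outcome is found with one matching per layout.

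Let $\mathrm{OPT}_j$ be the auxiliary optimum. An unsampled advertiser can obtain $\bar f_i$ plus her auxiliary value. By Theorem 1, the best outcome therefore has expected welfare at least
$$\Big(1-\frac1k\Big)\Big(\mathrm{OPT}_j+\sum_{i\in N_j}\bar f_i\Big).\tag{5}$$

**The mechanism.** The range consists of all choices of a shift, a chain and an outcome for every stage. It does not depend on the reports of $N\setminus T$. Since the sets $N_j$ are disjoint, welfare is additive over the stages. For each shift, it is therefore maximized exactly by a longest-path computation over the $Jn^{O(k)}$ states $(j,A_j)$. Fact 1 gives universal truthfulness and individual rationality, and the payments are computed in the same way.

**Choosing a good chain.** Take an optimal allocation. For some shift, the winners outside all groups hold at most a $1/k$ fraction of its welfare. Remove them.

Distribute the other winners, in page order, among $k$ piles. Always choose a pile whose highest group index is smallest, where an empty pile has index $0$. For every $j$, the first $k$ ads from groups above $j$ then go to different piles. Discard the least valuable pile, and call the remaining winners *kept*. At their original offsets, they have value at least $(1-1/k)^2\mathrm{OPT}$.

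Let $p_0=0$. For $j\ge1$, let $p_j$ be the position, in page order, of the first ad of the discarded pile from a group above $j$. If there is none, let $p_j=\infty$. Let $A_j$ be the set of kept ads from groups above $j$ that precede $p_j$. The positions $p_j$ are non-decreasing, and the property of the piles gives $|A_j|<k$. So these sets form a chain, which does not depend on the sample. Every kept member of $N_j$ comes after $p_{j-1}$.

Consider first the kept members of $N_j$ that precede $p_j$. Place them on the auxiliary page in their original order, without gaps. Fix one of them, and let $\sigma$ be the total real size of those placed before her.

- If $j=1$, then $o_1=0$ and $u_1=1$. Her new offset is $\sigma$, which is at most her original offset.
- If $j\ge2$, her new offset is at most $o_j+n(u_j-1)+\sigma\le s(A_{j-1})+\theta_j+\sigma$. Her original offset was at least this large, because the discarded ad at $p_{j-1}$ has size at least $\theta_j$.

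Any other kept member of $N_j$ comes after $p_j$ and belongs to $G_j\setminus A_{j-1}$. Her original offset is at least $s(A_j)+\theta_{j+1}$, which is beyond her reserved place.

Hence $\mathrm{OPT}_j+\sum_{i\in N_j}\bar f_i$ is at least the original value of the kept members of $N_j$. Summing (5) over the stages of this chain gives expected welfare at least $(1-1/k)^3\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. ∎

## 6 Conclusions

For a fixed number of resources and polynomially bounded page dimensions, a universally truthful mechanism can come arbitrarily close to the optimal welfare, even when the advertisers' monotone preferences over sizes and locations are entirely private. Once the sample has proposed the layouts, the auction is ordinary VCG over matchings. The exponents in our running times grow quickly with $d$ and $1/\varepsilon$, so the schemes are not practical as they stand.

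Three questions remain open. The first is whether a deterministic truthful PTAS exists in this model. Our deterministic scheme takes quasi-polynomial time, and Proposition 1 shows that a fixed polynomial list of layouts is not enough. The second is whether Theorem 3 extends to several resources written in binary. The third is whether blank space can be avoided. Closing the gaps can only increase welfare, but it changes the advertisers' offsets and need not preserve truthfulness.
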